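\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bbm,enumerate,hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\G}{\boldsymbol{\Gamma}}
\newcommand{\llambda}{\boldsymbol{\lambda}}
\newcommand{\simplex}{\mathfrak{P}}
\newcommand{\mft}{\mathfrak{t}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
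\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Spike-timing-dependent Hebbian learning\\ in the integrate-and-fire neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Analyses of spike-timing-dependent plasticity (STDP) usually replace the firing threshold of the neuron by a more tractable mechanism. We prove convergence of pair-based STDP in the leaky integrate-and-fire neuron itself, with Poisson inputs, conserved total weight and a constant learning rate. For independent inputs and equal subthreshold initial weights, the neuron selects the most active input exponentially fast with high probability. For arbitrary synchrony between the inputs and arbitrary initial weights, it selects a single input almost surely. Neither result requires weak synapses. When synapses are weak, a dimension-free linear response theorem shows that multiplicative STDP is noisy gradient descent and that additive STDP finds the first principal component of the input. When synapses are strong, the same gradient description can fail: we exhibit a spurious attractor that traps the weights for an exponentially long time.
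\end{abstract}

\section{Introduction}

Under spike-timing-dependent plasticity (STDP), a synapse is strengthened when its spikes precede those of the postsynaptic neuron and weakened when they follow them \cite{BiPoo}. Song, Miller and Abbott \cite{SMA} simulated an integrate-and-fire neuron and found that this local rule makes synapses compete for control of the output. The explanation is a feedback loop: a stronger synapse causes more output spikes and is therefore strengthened further. Turning this into a proof is difficult because the output spikes are first-passage times of a jump process. Their law is not explicit, it depends on all weights, and they are correlated with the input spikes that enter the update.

Dexheimer, Gaudlitz and Schmidt-Hieber \cite{DGS} start from this model and pass to a surrogate. In the surrogate, an input with firing rate $\lambda_j$ and weight $w_j$ triggers the next output spike with probability
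\begin{equation}\label{eq:surrogate}
p_j=\frac{\lambda_jw_j}{\sum_\ell\lambda_\ell w_\ell},
\end{equation}
and all other spikes contribute independent centred noise. They show that the surrogate is a noisy gradient descent, and that with high probability it selects the input with the largest $\lambda_jw_j(0)$. The passage from the neuron to the surrogate is heuristic. It therefore remained open whether the neuron selects its most active input, and whether it performs gradient descent.

This paper answers both questions. We keep the threshold, the reset, the leak and the true spike times. Apart from keeping the weights non-negative, our one addition to the model in \cite[Section 2.3]{DGS} is a rescaling that conserves the total weight. We prove that without it the neuron ends up responding to every input spike.

Our contributions are as follows.
\begin{enumerate}
\item \textbf{Linear convergence in the exact model.} The mean STDP update is a nonlinear Hebbian rule with a monotone nonlinearity (Proposition~\ref{prop:hebb}). As a consequence, the most active input is selected at an exponential rate, under an explicit condition on the learning rate (Theorem~\ref{thm:wta}). For any correlations and any initial weights, some input is selected almost surely (Theorem~\ref{thm:as}).
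\item \textbf{Gradient descent and PCA for weak synapses.} The mean update is asymptotically proportional to the input covariance matrix applied to the weights. This holds uniformly in the number of inputs, for mean-driven and for fluctuation-driven firing (Theorem~\ref{thm:linear}). We deduce the gradient flow of \cite{DGS}, now with arbitrary correlations (Theorem~\ref{thm:flow}), and principal component analysis for the additive rule (Theorem~\ref{thm:pca}).
\item \textbf{Failure for strong synapses.} With two inputs, the exact dynamic can already have an attractor that the loss function of \cite{DGS} does not have (Proposition~\ref{prop:trap}).
\end{enumerate}

\subsection*{Related literature}

Much of the theory of STDP uses a neuron whose firing intensity is linear in its input. Competition, correlation detection and the link to principal components were derived in this way in \cite{Kempter,Guetig,Gilson}. Integrate-and-fire neurons have been treated by simulation \cite{SMA,Guetig} and by Fokker--Planck approximations \cite{Cateau,Burkitt}. The closest work of this kind is \cite{SAKL}. It expresses the drift of a synapse through an exact relation between cross-correlations and response functions \cite{SL}, and then evaluates the response in a diffusion approximation. The first step in our proof of Proposition~\ref{prop:hebb} is a form of that relation, and the linear drift in Theorem~\ref{thm:linear} is what such approximations predict.

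Rigorous averaging principles and the long-time behaviour of the averaged weight are known for a single synapse onto a neuron with a stochastic firing intensity \cite{RV1,RV2}. A mean-field analysis of a network with stochastic STDP is given in \cite{HTV}. To our knowledge, there is no earlier proof of convergence for competing STDP synapses on a leaky integrate-and-fire neuron with a hard threshold.

Several of our tools are classical. We control the noise on one event of high probability, as in \cite{Mertikopoulos,DGS}, and we use the ODE method of stochastic approximation \cite{Benaim}. For the Ornstein--Uhlenbeck limit of the membrane potential, see \cite{Lansky}.

\subsection{Notation}

\textbf{Linear algebra.} Let $[d]=\{1,\dots,d\}$, let $\e_j$ be the standard basis vectors of $\R^d$, and let $\odot$ be the componentwise product. For $A\subseteq[d]$ and $\w\in\R^d$, put $\ones_A=\sum_{j\in A}\e_j$ and $w_A=\w^\top\ones_A$. We write $\ones=\ones_{[d]}$ and $\simplex=\{\w\ge0:\ones^\top\w=1\}$.

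\textbf{Probability.} The indicator of an event is $\1\{\cdot\}$. The letters $c,C,\alpha_0$ denote positive constants that may change between occurrences. They never depend on the learning rate $\alpha$ or the iteration $k$. An event holds \emph{with overwhelming probability} if its probability is at least $1-Ce^{-c/\alpha}$ for all $\alpha\le\alpha_0$.

\subsection{Neuron and learning rule}

\textbf{Inputs.} There are $d\ge2$ input neurons. For the non-empty sets $A\subseteq[d]$, let $N_A$ be independent Poisson processes with rates $\nu_A\ge0$. At each point of $N_A$, called an \emph{event of type $A$}, the inputs in $A$ spike together. We assume that $\nu_{\{j\}}>0$ for all $j$. The inputs are \emph{independent} if all other rates vanish. The firing rates, the covariance matrix of the spike counts per unit time, and the total event rate are
\[
\lambda_j=\sum_{A\ni j}\nu_A,\qquad \G=\sum_A\nu_A\ones_A\ones_A^\top,\qquad\Lambda=\sum_A\nu_A .
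\]
The matrix $\G$ is positive definite. The set of spike times of input $j$ is $\mathcal T_j$.

\textbf{Neuron.} The membrane potential starts at $Y_0=0$, decays according to $\dot Y=-Y$, and jumps by $w_A$ at an event of type $A$. When it reaches or exceeds the threshold $S>0$, the neuron spikes and the potential is reset to $0$. The output spike times are $\mft_1<\mft_2<\cdots$, and $\mft_0=0$. The weights in force on $(\mft_k,\mft_{k+1}]$ are $\w(k)$.

\textbf{Plasticity.} The STDP window is $K(t)=\int_t^\infty\varphi(s)\dd s$, where $\varphi$ is a bounded, continuous and strictly positive probability density on $[0,\infty)$ with $m_K:=\int_0^\infty K(t)\dd t<\infty$. The timing signal at synapse $j$ is
\begin{equation}\label{eq:U}
U_j(k)=\sum_{\tau\in\mathcal T_j\cap(\mft_k,\mft_{k+1}]}\big(K(\mft_{k+1}-\tau)-K(\tau-\mft_k)\big).
\end{equation}
Starting from $\w(0)\in\simplex$, the weights follow
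\begin{equation}\label{eq:rule}
\w(k+1)=\frac{\w(k)\odot\psi(\alpha\U(k))}{\w(k)^\top\psi(\alpha\U(k))},\qquad k=0,1,\dots,
\end{equation}
where $\psi(u)=(1+u)_+$ or $\psi(u)=e^u$ acts componentwise. With $K(t)=e^{-t}$ and the first choice of $\psi$, the numerator is the STDP rule of \cite[Section 2.3]{DGS} before the surrogate is introduced, truncated at zero. The denominator is the classical multiplicative normalisation \cite{Malsburg}. Fixing the total weight at one only sets the unit of voltage.

\textbf{Two constants.} Let $\P_\w$ be the law of one interspike interval with weights $\w\ge0$, $\w\ne0$. Write $T$ for its length, $N$ for its number of events and $\U$ for its timing signal. Put
\[
\f(\w)=\E_\w[\U],\qquad\kappa=\inf_{\w\in\simplex}\E_\w[1-K(T)],
\]
and fix $Q\ge2(1+edS)(1+m_K)$ such that $\E_\w[e^{N/Q}]\le2$ for all $\w\in\simplex$. Thus $Q$ bounds the typical number of input events per output spike. Lemma~\ref{lem:basic} shows that such a $Q$ exists and that \eqref{eq:rule} is well defined for $\alpha<1/Q$. An output spike requires at least $\lceil S\rceil$ events, so $\kappa>0$. For the exponential window, $\kappa\ge1-(\Lambda/(1+\Lambda))^{\lceil S\rceil}$.

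\section{Representation as nonlinear Hebbian learning}

We do not compute the law of $T$. Instead we use that all synapses act on the same potential. For fixed $\w$, define
\[
H(y)=\E_\w[K(T)\mid Y_0=y]\quad\text{for }0\le y<S,\qquad H(y)=1\quad\text{for }y\ge S,
\]
and
\[
g_\w(x)=\E_\w\int_0^T\big(H(Y_t+x)-H(Y_t)\big)\dd t,\qquad x\ge0 .
\]
This function measures how much one extra jump of size $x$ advances the next output spike.

\begin{proposition}\label{prop:hebb}
For every $\w\ge0$ with $\w\ne0$,
\begin{equation}\label{eq:hebb}
\f(\w)=\sum_A\nu_A\,g_\w(\w^\top\ones_A)\,\ones_A .
\end{equation}
Moreover:
\begin{enumerate}[(a)]
\item $g_\w$ is non-decreasing and $g_\w(0)=0$;
\item $\sum_A\nu_Ag_\w(w_A)\ge\E_\w[1-K(T)]$;
\item $g_\w(x')-g_\w(x)\le\E_\w[N]\,\frac{S}{S-x'}\log\frac{x'}{x}$ whenever $0<x\le x'<S$.
\end{enumerate}
\end{proposition}

The right-hand side of \eqref{eq:hebb} multiplies each input pattern by a nonlinear function of its effect on the neuron. This is the form of a nonlinear Hebbian rule \cite{Brito}, except that the nonlinearity adapts to the weights. For independent inputs it reads $f_j(\w)=\lambda_jg_\w(w_j)$, with \emph{the same} monotone function for all $j$.

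\subsection{Linear convergence to the most active input}\label{sec:wta}

\begin{theorem}\label{thm:wta}
Let the inputs be independent and let $\varepsilon\in(0,1)$. Suppose that
\[
\Delta:=\frac{\lambda_1-\max_{j\ge2}\lambda_j}{\Lambda}>0\qquad\text{and}\qquad\max_{j\ge2}w_j(0)\le w_1(0)<S .
\]
Put $\vartheta=1\wedge\log(S/w_1(0))$. If
\[
0<\alpha\le\frac{\vartheta\,\kappa^2\Delta^2}{192\,Q^3\,(1\vee\lambda_1)\log(d/\varepsilon)},
\]
then, with probability at least $1-\varepsilon$,
\[
\|\w(k)-\e_1\|_1\le4d\exp\Big(-\frac{\alpha\kappa\Delta}{2}\,k\Big)\qquad\text{for all }k=0,1,\dots
\]
\end{theorem}

\begin{remark}\label{rem:trigger}
Equal initial weights are allowed whenever $S>1/d$. In that case $\Delta$ is the gap in \cite[Theorem 2.2]{DGS}. The admissible learning rate there is proportional to $\varepsilon$, and here it depends on $\varepsilon$ logarithmically. The true triggering probabilities also converge at the stated rate. If $x=1-w_1<S$, the probability that input $1$ does not take part in triggering the next output spike is at most $\Lambda Q\log(S/(S-x))$.
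\end{remark}

The proof is given in Section~\ref{app:wta}. It has three steps.
\begin{enumerate}
\item While $w_1$ is the largest weight, parts (a) and (b) of Proposition~\ref{prop:hebb} give $f_1-f_j\ge\kappa\Delta$ for all $j\ge2$.
\item Early on, the noise may put another weight slightly ahead. By part (c), most of the advantage of input $1$ survives this.
\item An exponential supermartingale keeps the accumulated noise in $\log(w_j/w_1)$ below a line whose slope is smaller than the drift.
\end{enumerate}

\subsection{Arbitrary correlations and initial weights}\label{sec:as}

The next result needs no gap between the rates, no condition on the initial weights, and no bound on the correlations. Put $\gamma_i=\kappa\min_{j\ne i}(1-\Gamma_{ij}/\Gamma_{ii})$. This is positive because $\Gamma_{ii}-\Gamma_{ij}\ge\nu_{\{i\}}$.

\begin{theorem}\label{thm:as}
Let $S\ne1$. There is $\alpha_0>0$ such that the following holds for all $\alpha\in(0,\alpha_0]$ and all $\w(0)\in\simplex$. Almost surely, there is a random index $J\in[d]$ with
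\[
\limsup_{k\to\infty}\frac1k\log\|\w(k)-\e_J\|_1\le-\frac{\alpha\gamma_J}{2}.
\]
\end{theorem}

\subsection{The role of the normalisation}\label{sec:free}

It is observed in \cite{DGS} that \eqref{eq:surrogate} breaks down once the weights exceed the threshold. Without normalisation this happens to every weight, including those of the least active inputs.

\begin{proposition}\label{prop:free}
Let $\w(0)$ have positive entries and let $\w(k+1)=\w(k)\odot\psi(\alpha\U(k))$. With overwhelming probability, $w_j(k)\to\infty$ for all $j$. On this event, the neuron eventually fires at every input event.
\end{proposition}

\section{A gradient descent perspective}

\subsection{Linear response for weak synapses}\label{sec:linear}

The input to the neuron has mean $\mu=\llambda^\top\w$ and variance $\sigma^2=\w^\top\G\w$ per unit time. We call the synapses weak if all jumps are small compared to $\sigma$.

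\begin{theorem}\label{thm:linear}
For every window $K$, every $M>1$ and every $\delta>0$, there is $\rho>0$ with the following property. Let the dimension $d$, the rates $(\nu_A)$, the threshold $S$ and the weights $\w\ge0$, $\w\neq0$, satisfy
\begin{equation}\label{eq:weak}
\max_{A:\,\nu_A>0}w_A\le\rho\,\sigma\qquad\text{and}\qquad S-M\sigma\le\mu\le MS .
\end{equation}
Then $c(\w):=\w^\top\f(\w)/\sigma^2$ is positive and
\begin{equation}\label{eq:linear}
\big|\ba^\top\big(\f(\w)-c(\w)\G\w\big)\big|\le\delta\,c(\w)\,\sigma\sqrt{\ba^\top\G\ba}\qquad\text{for all }\ba\in\R^d .
\end{equation}
\end{theorem}

Equivalently, $\f(\w)$ equals $c(\w)\G\w$ up to a relative error $\delta$ in the norm $\mathbf x\mapsto(\mathbf x^\top\G^{-1}\mathbf x)^{1/2}$. The first condition in \eqref{eq:weak} holds for many independent inputs with comparable weights and moderate rates. It also holds for a fixed number of inputs with high rates. The second condition covers mean-driven firing, where $\mu-S\gg\sigma$, and fluctuation-driven firing, where $\mu-S$ is of order $\sigma$ and may be negative.

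\begin{remark}\label{rem:constant}
If $\rho\to0$ and $(\mu-S)/\sigma\to\infty$, the proof gives
\[
c(\w)\sim\frac1{\mu-S}\int_0^{t_*}\varphi(s)e^{-s}\dd s,\qquad t_*=\log\frac{\mu}{\mu-S}.
\]
For independent inputs and the exponential window, the mean update is then $\sinh(t_*)\,\p$ to leading order, with $\p$ from \eqref{eq:surrogate}. The surrogate has mean update $\p$. It thus has the correct direction in this regime, and differs by a change of time.
\end{remark}

\subsection{Associated gradient flow}\label{sec:flow}

Fix $(\nu_A)$, with firing rates $\llambda$ and covariance matrix $\G$, and fix $M>1$. In this subsection and the next, the neuron has event rates $n\nu_A$ and a threshold $S_n$ with
\begin{equation}\label{eq:scaling}
n/M\le S_n\le n\min_j\lambda_j+M\sqrt n .
\end{equation}
For large $n$, Theorem~\ref{thm:linear} then applies on the whole simplex. Consider the replicator equation
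\begin{equation}\label{eq:flow}
\frac{\mathrm d}{\mathrm ds}\bv=\bv\odot\big(\G\bv-(\bv^\top\G\bv)\ones\big),\qquad\bv(0)=\w(0).
\end{equation}
It is the gradient flow of the loss $-\frac12\bv^\top\G\bv$ in the Fisher--Shahshahani metric \cite{HS}.

\begin{theorem}\label{thm:flow}
For Lebesgue-almost every $\w(0)\in\simplex$, the flow \eqref{eq:flow} converges to a vertex $\e_i$. Fix any $\w(0)$ with this property, and let $\delta>0$. For every sufficiently large $n$, there are random times $0=s_0<s_1<\cdots$ with $c\alpha\le s_{k+1}-s_k\le C\alpha$ such that, with overwhelming probability, the learning rule \eqref{eq:rule} satisfies
\[
\|\w(k)-\bv(s_k)\|_1\le\delta\quad\text{and}\quad\|\w(k)-\e_i\|_1\le Ce^{-c\alpha k}\qquad\text{for all }k=0,1,\dots
\]
The constants may depend on $n$.
\end{theorem}

For independent inputs, $\p=\llambda\odot\bv/\llambda^\top\bv$ satisfies
\[
\frac{\mathrm d}{\mathrm ds}\p=-(\llambda^\top\bv)\nabla L(\p),\qquad L(\p)=-\frac13\sum_jp_j^3+\frac14\Big(\sum_jp_j^2\Big)^2 .
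\]
Up to a change of time, this is the gradient flow of \cite{DGS}. By their Theorem 2.4, the selected input is the maximiser of $\lambda_jw_j(0)$ whenever the maximiser is unique.

\subsection{Principal component analysis}\label{sec:pca}

Suppose that the same timing signal is applied additively:
\begin{equation}\label{eq:additive}
\w(k+1)=\frac{(\w(k)+\alpha\U(k))_+}{\ones^\top(\w(k)+\alpha\U(k))_+}.
\end{equation}
By Lemma~\ref{lem:basic}, this is well defined for $\alpha<1/(dQ)$. The neuron then finds the same direction as Oja's rate-based rule \cite{Oja}.

\begin{theorem}\label{thm:pca}
Assume \eqref{eq:scaling}. Let $\G$ be irreducible, with leading eigenvector $\bu\in\simplex$. Let $\w(0)$ have positive entries and let $\delta>0$. For every sufficiently large $n$, with overwhelming probability, the rule \eqref{eq:additive} satisfies
\[
\|\w(k)-\bu\|_1\le\delta\qquad\text{for all }k\text{ with }C/\alpha\le k\le e^{c/\alpha}.
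\]
The constants may depend on $n$.
\end{theorem}

\subsection{A spurious attractor for strong synapses}\label{sec:trap}

The only local minima of $L$ are the vertices \cite[Lemma 2.1]{DGS}. When a few spikes suffice to reach the threshold, the exact dynamic can have further attractors.

\begin{proposition}\label{prop:trap}
Let $d=2$, $K(t)=e^{-t}$, $S=9/7$ and $\w(0)=(2/7,5/7)^\top$. Let the inputs be independent with rates $7n$ and $3n$. For every sufficiently large $n$, with overwhelming probability, the rule \eqref{eq:rule} satisfies
\[
0.28\le w_1(k)\le0.29\qquad\text{for all }k\le e^{c/\alpha}.
\]
\end{proposition}

Here the surrogate starts from $\p=(14/29,15/29)^\top$ and approaches $\e_2$ within $O(1/\alpha)$ steps. The neuron also selects an input in the end, by Theorem~\ref{thm:as}, but only after an exponentially long time. So the assumption on the order of the initial weights in Theorem~\ref{thm:wta} and the restriction on the threshold in Theorem~\ref{thm:flow} cannot simply be dropped.

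\section{Extensions, discussion and limitations}

\textbf{Scope of the model.} We treat one output neuron with instantaneous excitatory synapses. As in \cite{DGS}, the weights change at output spikes, and each input spike is paired with the two neighbouring output spikes. Inhibition, all-to-all pairing and interacting output neurons are not covered.

\textbf{Unbalanced windows.} If depression is multiplied by $1+\theta$, the proof of Proposition~\ref{prop:hebb} shows that $f_j$ is lowered by $\theta\lambda_j\E_\w\int_0^TK(t)\dd t$. This formula may help to prove the bimodal weight distributions that \cite{SMA} observed under hard bounds. We do not obtain that result here.

\textbf{Constants.} Theorem~\ref{thm:wta} is explicit in $\kappa$ and $Q$, but $Q$ is large if the neuron is almost silent for some weights. Theorem~\ref{thm:linear} is proved by compactness and gives no rate in $\rho$. In Theorems~\ref{thm:flow} and~\ref{thm:pca}, the learning rate is chosen after $n$.

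\appendix
\section{Technical Appendix}

Let $\F_k$ be generated by the inputs up to time $\mft_k$. By the strong Markov property, the next interspike interval has conditional law $\P_{\w(k)}$. In particular, $(\w(k))_k$ is a Markov chain and $\E[\U(k)\mid\F_k]=\f(\w(k))$. Every summand in \eqref{eq:U} lies in $[-1,1]$, so $|U_j|\le N$ and $|U_j-U_i|\le N$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(a)]
\item We have $w_j|U_j|\le(w_j+eS)(1+m_K)$. Hence, for $\w\in\simplex$, we have $\sum_jw_j|U_j|\le Q$, and $|U_j|\le Q$ whenever $w_j\ge1/(2d)$.
\item For each $b>0$, the count $N$ has geometric tails, uniformly over all $\w$ with $\max_jw_j\ge b$. Hence $Q$ exists. Moreover $\Lambda\E_\w[T]=\E_\w[N]$, and this is at most $Q$ on $\simplex$.
\item The map $\f\colon\simplex\to\R^d$ is continuous at every $\w$ such that $w_A\ne S$ for all $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
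(a) Suppose that input $j$ spikes $m$ times in a subinterval of $(0,T)$ of length at most one. Just after the last of these spikes, the potential is at least $mw_j/e$, and it is below $S$. So every unit interval contains at most $1+eS/w_j$ points of $\mathcal T_j\cap(0,T]$. Since $\sum_{i\ge0}K(i)\le1+m_K$, both $\sum_\tau K(T-\tau)$ and $\sum_\tau K(\tau)$ lie in $[0,(1+eS/w_j)(1+m_K)]$.

(b) Let $w_i\ge b$ and $m=\lceil eS/b\rceil$. Divide the events into consecutive blocks of $m$. If all events of a block have type $\{i\}$ and waiting times at most $1/m$, the neuron has fired by the end of that block. The blocks have this property independently, with a probability that is bounded below uniformly in $\w$. The remaining claims follow from Wald's identity and Jensen's inequality.

(c) Consider the potential without reset. Just after an event of type $A$, it equals $w_A+ye^{-\tau}$, where $y$ is its value after the previous event and $\tau$ is an independent exponential waiting time. Almost surely this differs from $S$, both for $y>0$ and for $y=0$. So for almost every input, $\U$ is constant as a function of the weights near $\w$. Part (b) gives uniform integrability.
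\end{proof}

Both choices of $\psi$ satisfy $(1+u)_+\le\psi(u)\le e^u$. By part (a), the denominator in \eqref{eq:rule} is therefore at least $1-\alpha Q$.

\begin{lemma}\label{lem:conc}
Let $D_k$ be $\F_{k+1}$-measurable with $\E[e^{|D_k|/Q}\mid\F_k]\le2$. For $x>0$ and $0<\gamma\le Q$,
\[
\P\Big(\exists k:\ \sum_{\ell<k}\big(D_\ell-\E[D_\ell\mid\F_\ell]\big)\ge x+\gamma k\Big)\le e^{-\gamma x/Q^2}.
\]
\end{lemma}

\begin{proof}
Put $\theta=\gamma/Q^2\le1/Q$. The exponential series gives $e^{\theta D}\le1+\theta D+\theta^2Q^2(e^{|D|/Q}-1)$. Hence $\E[e^{\theta D_k}\mid\F_k]\le\exp(\theta\E[D_k\mid\F_k]+\theta\gamma)$. So $\exp(\theta\sum_{\ell<k}(D_\ell-\E[D_\ell\mid\F_\ell]-\gamma))$ is a positive supermartingale starting at one, and the maximal inequality applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hebb}]
Here $Y_T$ denotes the potential before the reset. The strong Markov property at the event times and the compensation formula give
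\[
\E_\w\sum_{\tau\in\mathcal T_j\cap(0,T]}K(T-\tau)=\E_\w\sum_{\tau\in\mathcal T_j\cap(0,T]}H(Y_\tau)=\sum_{A\ni j}\nu_A\,\E_\w\int_0^TH(Y_t+w_A)\dd t .
\]
For the depression term, we compensate, substitute $t\mapsto T-t$, and use the Markov property:
\[
\E_\w\sum_{\tau\in\mathcal T_j\cap(0,T]}K(\tau)=\lambda_j\E_\w\int_0^TK(t)\dd t=\lambda_j\E_\w\int_0^TK(T-t)\dd t=\lambda_j\E_\w\int_0^TH(Y_t)\dd t .
\]
Subtracting proves \eqref{eq:hebb}.

(a) Under the same input, a higher initial potential reaches the threshold no later. Since $K$ decreases, $H$ is non-decreasing, and so is $g_\w$.

(b) Between events, $H(Y_t)$ is non-increasing. So $H(Y_T)-H(0)=\E_\w[1-K(T)]$ is at most the sum of the jumps $H(Y_\tau)-H(Y_{\tau-})$ over the event times $\tau\le T$. By compensation, this sum has mean $\sum_A\nu_Ag_\w(w_A)$.

(c) Let $0<y\le y'<S$. Starting from $y'$, the potential decays to $y$ unless an event occurs within time $\log(y'/y)$. As $K$ decreases, this gives $H(y')\le H(y)+\Lambda\log(y'/y)$. Therefore
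\[
H(Y_t+x')-H(Y_t+x)\le\Lambda\log(x'/x)+\1\{S-x'\le Y_t<S-x\}.
\]
During each of the $N$ waiting times the potential decays exponentially, so
\begin{equation}\label{eq:band}
\int_0^T\1\{S-x'\le Y_t<S-x\}\dd t\le N\log\frac{S-x}{S-x'} .
\end{equation}
The logarithm is at most $(x'-x)/(S-x')\le x'\log(x'/x)/(S-x')$. Integrate and use $\Lambda\E_\w[T]=\E_\w[N]$.
\end{proof}

\subsection{Proofs for Subsection~\ref{sec:wta}}\label{app:wta}

\begin{lemma}\label{lem:ratio}
Let $i\in[d]$ with $w_i(0)>0$, and let $\eta>0$, $\gamma\in(0,1]$ and $\alpha\le\gamma/(8Q^2)$. There is an event $\Theta$ of probability at least $1-d\exp(-\gamma\eta/(8\alpha Q^2))$ on which the following holds for every $k$. If
\begin{equation}\label{eq:good}
w_i(\ell)\ge\frac1{2d}\quad\text{and}\quad f_i(\w(\ell))-\max_{j\ne i}f_j(\w(\ell))\ge\frac{3\gamma}4\qquad\text{for all }\ell<k,
\end{equation}
then
\[
\frac{w_j(k)}{w_i(k)}\le\frac{w_j(0)}{w_i(0)}\,e^{\eta-\alpha\gamma k/2}\qquad\text{for all }j\ne i.
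\]
\end{lemma}

\begin{proof}
Let $\Theta$ be the event that, for all $j\ne i$ and all $k$,
\[
\alpha\sum_{\ell<k}\big(U_j(\ell)-U_i(\ell)-f_j(\w(\ell))+f_i(\w(\ell))\big)\le\eta+\frac{\alpha\gamma k}8 .
\]
Lemma~\ref{lem:conc} and a union bound give its probability. Under \eqref{eq:good}, we have $\alpha|U_i(\ell)|\le\alpha Q\le1/2$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, step $\ell$ multiplies $w_j/w_i$ by at most $\exp(\alpha(U_j(\ell)-U_i(\ell))+\alpha^2Q^2)$. On $\Theta$, these exponents sum to at most $\eta+\alpha k(\gamma/8-3\gamma/4+\gamma/8)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wta}]
Apply Lemma~\ref{lem:ratio} with
\[
i=1,\qquad\gamma=\kappa\Delta,\qquad\eta=\frac{\gamma\vartheta}{24\,Q\,(1\vee\lambda_1)} .
\]
The assumption on $\alpha$ gives $\alpha\le\gamma/(8Q^2)$ and $\P(\Theta)\ge1-\varepsilon$. Also $\eta\le\vartheta/4$ and $e^\eta\le2$. We show by induction that, on $\Theta$,
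\begin{equation}\label{eq:induction}
w_j(k)\le e^{\eta-\alpha\gamma k/2}\,w_1(k)\qquad\text{for all }j\ge2 .
\end{equation}
This holds for $k=0$. Suppose that it holds at all times $\ell<k$. It suffices to verify \eqref{eq:good}.

Fix $\ell<k$ and write $\w=\w(\ell)$, $g=g_\w$ and $x'=\max_jw_j$. Then $x'\le e^\eta w_1\le2w_1$, so $w_1\ge1/(2d)$. By Proposition~\ref{prop:hebb}(a) and (b), $\Lambda g(x')\ge\kappa$. Hence, for $j\ge2$,
\begin{equation}\label{eq:gap}
f_1(\w)-f_j(\w)\ge\lambda_1g(w_1)-\lambda_jg(x')\ge\gamma-\lambda_1\big(g(x')-g(w_1)\big).
\end{equation}
If $\alpha\gamma\ell/2\ge\eta$, then $x'=w_1$ and the right-hand side equals $\gamma$.

Otherwise $\alpha\ell<\vartheta/(12Q)$. Each previous step has multiplied $w_1$ by at most $e^{\alpha Q}/(1-\alpha Q)\le e^{3\alpha Q}$. Therefore
\[
x'\le e^{\eta}e^{\vartheta/4}w_1(0)\le Se^{-\vartheta/2},\qquad\text{and so}\qquad\frac S{S-x'}\le1+\frac2\vartheta\le\frac3\vartheta .
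\]
Proposition~\ref{prop:hebb}(c) gives $\lambda_1(g(x')-g(w_1))\le3\lambda_1Q\eta/\vartheta\le\gamma/8$. By \eqref{eq:gap}, condition \eqref{eq:good} holds in this case too.

This proves \eqref{eq:induction}. The theorem follows from $\|\w(k)-\e_1\|_1=2\sum_{j\ge2}w_j(k)$.
\end{proof}

For Remark~\ref{rem:trigger}, note that $w_A\le x$ if $1\notin A$. By compensation, the probability in question is at most $\Lambda\E_\w\int_0^T\1\{Y_t\ge S-x\}\dd t$. Now apply \eqref{eq:band} to the band $[S-x,S)$.

\subsection{Proofs for Subsections~\ref{sec:as} and~\ref{sec:free}}

For $r\in(0,1]$, let $V_i(r)=\{\w\in\simplex:w_j\le rw_i\text{ for all }j\ne i\}$.

\begin{lemma}\label{lem:local}
Let $r,\gamma\in(0,1]$ and suppose that $f_i-\max_{j\ne i}f_j\ge3\gamma/4$ on $V_i(r)$. If $\alpha\le\gamma/(8Q^2)$ and $\w(0)\in V_i(r/e)$, then
\[
\P\big(\w(k)\in V_i(re^{-\alpha\gamma k/2})\text{ for all }k\big)\ge1-d\,e^{-\gamma/(8\alpha Q^2)} .
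\]
\end{lemma}

\begin{proof}
On $V_i(r)$ we have $w_i\ge1/d$. Apply Lemma~\ref{lem:ratio} with $\eta=1$ and use induction on $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:as}]
At $\w=\e_i$ we have $w_A=\1\{i\in A\}$. Proposition~\ref{prop:hebb} gives $f_j(\e_i)=\Gamma_{ij}g_{\e_i}(1)$ and $\Gamma_{ii}g_{\e_i}(1)\ge\kappa$. Thus $f_i(\e_i)-f_j(\e_i)\ge\gamma_i$ for $j\ne i$. Since $S\ne1$, the map $\f$ is continuous at the vertices. So there is $r>0$ such that Lemma~\ref{lem:local} applies to every $i$ with $\gamma=\gamma_i$. Let $E$ be the event in the theorem. Choose $\alpha_0$ so that, for $\alpha\le\alpha_0$, the event $E$ has probability at least $1/2$ from every starting point in $\bigcup_iV_i(r/e)$.

Next we show that this set can be reached from everywhere. Choose $t_1>0$ and $t_2\in(0,1]$ with $K(t_1)\le1/4$ and $K(t_2)\ge3/4$. Let $w_i$ be a largest weight. Suppose that the first $\lceil edS\rceil$ events after a reset all have type $\{i\}$ and occur in $(t_1,t_1+t_2]$. This has probability at least some $q>0$, independent of $\w$ and $i$. The neuron then fires during this burst, with $U_i\ge1/2$ and $U_j=0$ for $j\ne i$. So $w_i$ remains largest, and every ratio $w_j/w_i$ is divided by at least $1+\alpha/2$. After $m$ such steps, with $m$ depending only on $\alpha$ and $r$, the weights lie in $V_i(r/e)$.

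Hence $E$ has probability at least $q^m/2$ from every starting point. Since $E$ is invariant under time shifts, $\P(E\mid\F_k)\ge q^m/2$ for all $k$. L\'evy's zero--one law gives $\P(E)=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
Put $b=\min_jw_j(0)/e$. By Lemma~\ref{lem:basic}, there is $Q'\ge1$ with $|U_j|\le Q'$ and $\E_\w[e^{N/Q'}]\le2$ for all $\w\in[b,\infty)^d$. From below the threshold, the neuron has to wait for at least one event. So there is $\kappa_0>0$, independent of $\w$, with $H\le1-\kappa_0$ on $[0,S)$. By \eqref{eq:hebb} and compensation,
\[
f_j(\w)\ge\kappa_0\,\nu_{\{j\}}\E_\w\int_0^T\1\{Y_t+w_j\ge S\}\dd t=\kappa_0\,\P_\w(\text{the event at }T\text{ has type }\{j\}).
\]
On $[b,\infty)^d$ this is at least some $\gamma\in(0,1]$, since the first $\lceil eS/b\rceil$ events may all have type $\{j\}$ and occur before time one.

Apply Lemma~\ref{lem:conc}, with $Q'$ in place of $Q$, to the variables $-U_j(k)$, set to zero once the weights have left $[b,\infty)^d$. Take $x=1/\alpha$ and slope $\gamma/4$. Using $\log\psi(u)\ge u-u^2$ for $|u|\le1/2$ and induction on $k$, we obtain with overwhelming probability that $\log w_j(k)\ge\log w_j(0)-1+\alpha\gamma k/2$ for all $j$ and $k$.
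\end{proof}

\subsection{Proofs for Subsection~\ref{sec:linear}}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Scaling $\w$ and $S$ by the same factor does not change $\U$, so we may assume $\sigma=1$. The left-hand side of \eqref{eq:linear} is then $|(\ba^\perp)^\top\f|$, where $\ba^\perp=\ba-(\ba^\top\G\w)\w$. This vector is $\G$-orthogonal to $\w$, and its $\G$-norm is at most that of $\ba$. Put
\[
\beta=\mu-S\ge-M,\qquad b=1\vee\beta,\qquad t_*=\log(\mu/b).
\]
Consider any sequence of models satisfying \eqref{eq:weak} with $\rho\to0$, together with vectors $\ba$ such that $\ba^\top\G\w=0$ and $\ba^\top\G\ba\le1$. We suppress the index of the sequence. Arguing by contradiction, it suffices to show that, along a subsequence,
\begin{equation}\label{eq:goal}
b\,\ba^\top\f\to0\qquad\text{and}\qquad b\,\w^\top\f\to I_\infty>0 .
\end{equation}
Since $1=\sum_A\nu_Aw_A^2\le\rho\mu$, we have $\mu\to\infty$. Also $\beta\le(1-1/M)\mu$. So $t_*$ is eventually bounded away from zero. Pass to a subsequence with $t_*\to t_\infty\in(0,\infty]$ and $\beta\to\beta_\infty\in[-M,\infty]$. Put $b_\infty=1\vee\beta_\infty$. If $b_\infty<\infty$, then $t_\infty=\infty$.

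\emph{Step 1: A covariance formula.} We let the input run beyond $T$ and ignore the reset. For $\mathbf x\in\{\ba,\w\}$, define
\[
X^{\mathbf x}(t)=\sum_Ax_A\big(N_A(t)-\nu_At\big),\qquad\zeta^{\mathbf x}(t)=\int_0^t\varphi(t-u)\dd X^{\mathbf x}(u),
\]
with $\zeta^{\mathbf x}(t)=0$ for $t\le0$. The variable $\zeta^{\mathbf x}(t)$ is centred and has variance at most $\|\varphi\|_2^2$. We have $\int_0^T(K(T-u)-K(u))\dd u=0$ and $K(T-u)=1-\int_u^T\varphi(t-u)\dd t$. Therefore, pathwise,
\[
\mathbf x^\top\U=\int_{(0,T]}\big(K(T-u)-K(u)\big)\dd X^{\mathbf x}(u)=\int_{(0,T]}(1-K(u))\dd X^{\mathbf x}(u)-\int_0^T\zeta^{\mathbf x}(t)\dd t .
\]
Because $\E[N]=\Lambda\E[T]<\infty$, the first term on the right is centred and Fubini's theorem applies to the second. So $\mathbf x^\top\f=-\int_0^\infty\E[\zeta^{\mathbf x}(t)\1\{T>t\}]\dd t$. With $R=b(T-t_*)$, this becomes
\begin{equation}\label{eq:cov}
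b\,\mathbf x^\top\f=\int_\R I^{\mathbf x}(r)\dd r,\qquad I^{\mathbf x}(r)=\E\big[\zeta^{\mathbf x}(t_*+r/b)\,\1\{R\le r\}\big].
\end{equation}
Since $\zeta^{\mathbf x}$ is centred, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:dom}
|I^{\mathbf x}(r)|\le\|\varphi\|_2\sqrt{\P(R\le r)\wedge\P(R>r)} .
\end{equation}

\emph{Step 2: Characteristic functions.} Let $\chi$ be a bounded deterministic function with compact support, and let $Z=\int\chi\dd X^\w$. By the L\'evy--Khintchine formula,
\begin{equation}\label{eq:clt}
\E[e^{\mathrm iZ}]=\exp\big(-\tfrac12\|\chi\|_2^2+z\big)\qquad\text{with}\qquad|z|\le\tfrac16\rho\|\chi\|_\infty\|\chi\|_2^2 .
\end{equation}
Differentiating the joint characteristic function of $\zeta^\ba(t)$ and $Z$ gives
\[
\E[\zeta^\ba(t)e^{\mathrm iZ}]=\E[e^{\mathrm iZ}]\int_0^t\varphi(t-u)\sum_A\nu_Aa_A\big(e^{\mathrm iw_A\chi(u)}-1\big)\dd u .
\]
The term linear in $\chi$ vanishes, because $\sum_A\nu_Aa_Aw_A=\ba^\top\G\w=0$. Moreover, $\sum_A\nu_A|a_A|w_A^2\le\rho$ by the Cauchy--Schwarz inequality. Hence
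\begin{equation}\label{eq:orth}
\big|\E[\zeta^\ba(t)e^{\mathrm iZ}]\big|\le\tfrac12\rho\|\chi\|_\infty^2 .
\end{equation}

\emph{Step 3: Tails of $R$.} The constants in this step depend only on $M$, provided that $\rho$ is small. Define
\[
\xi(s)=\int_0^{t_*+s}e^{-(t_*+s-u)}\dd X^\w(u),\qquad h(s)=be^{-s}-\beta ,
\]
with $\xi(s)=0$ for $s\le-t_*$. Then $Y_{t_*+s}-S=\xi(s)-h(s)$ for $s\ge-t_*$, and $h>0$ on $(-\infty,-t_*]$. So
\[
R=b\,\inf\{s\in\R:\xi(s)\ge h(s)\}.
\]
The inequality $e^x-1-x\le x^2$ on $[-1,1]$ gives $\E[e^{\pm\xi(s)}]\le e^{1/2}$. Since $e^s\xi(s)$ is a martingale, Doob's inequality yields
\[
\P\Big(\sup_{s\in[-m-1,-m]}\xi(s)\ge x\Big)\le e^{1/2-x/e}\qquad\text{for }x>0,\ m=0,1,\dots
\]
For $s<0$ we have $h(s)\ge b|s|$. If $R\le-r<0$ and $R/b\in[-m-1,-m]$, it follows that $\xi(R/b)\ge r\vee m$. Summing over $m$ gives
\begin{equation}\label{eq:left}
\P(R\le-r)\le Ce^{-cr}\qquad\text{for }r>0 .
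\end{equation}

For the right tail, we claim that
\begin{equation}\label{eq:right}
\P(R>\ell^3)\le Ce^{-c\ell}\qquad\text{for }\ell=1,2,\dots
\end{equation}
First let $\ell\le b$. Since $b-\beta\le M+1$, we have $h(\ell/b)\le M+1-\ell/2$. So $\P(R>\ell)\le\P(\xi(\ell/b)<M+1-\ell/2)\le Ce^{-\ell/2}$.

Now let $\ell>b$. Then $h(i\ell)\le M+1$ for all $i\ge1$. The variables $Z_i=\xi(i\ell)-e^{-\ell}\xi((i-1)\ell)$, $i=1,\dots,\ell$, are i.i.d.\ with variance $(1-e^{-2\ell})/2\ge2/5$. By \eqref{eq:clt}, they are asymptotically normal, uniformly in $\ell$. So $\P(Z_i\ge M+2)\ge q$ for some $q=q(M)>0$. If $R>\ell^3$, then $R/b>\ell^2$, and thus $\xi(i\ell)<M+1$ for $i=1,\dots,\ell$. In that case either all $Z_i$ are below $M+2$, or some $\xi((i-1)\ell)$ is below $-e^\ell$. This has probability at most $(1-q)^\ell+\ell\exp(1/2-e^\ell)$, which proves \eqref{eq:right}.

By \eqref{eq:dom}, \eqref{eq:left} and \eqref{eq:right}, the functions $I^\ba$ and $I^\w$ are dominated by one integrable function along the whole sequence.

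\emph{Step 4: The limit.} Fix $r$ and put $s_r=r/b_\infty$, with $r/\infty=0$. Let $B$ be a two-sided Brownian motion, and set
\[
\xi_\infty(s)=\int_{-t_\infty}^se^{-(s-u)}\dd B(u),\qquad\zeta_r=\int_{-t_\infty}^{s_r}\varphi(s_r-u)\dd B(u),
\]
with $\xi_\infty(s)=0$ for $s\le-t_\infty$. The covariances of $(\xi,\zeta^\w(t_*+r/b))$ converge to those of $(\xi_\infty,\zeta_r)$, as $\varphi$ is bounded, continuous and integrable. By \eqref{eq:clt}, so do the finite-dimensional distributions. On compact intervals, the martingale $e^s\xi(s)$ has uniformly vanishing jumps and a deterministic predictable variation with a continuous limit. The martingale functional central limit theorem \cite[Theorem 7.1.4]{EK} therefore gives tightness with continuous limits. So the pair converges in law, locally uniformly in its first component.

Jointly with this pair, $R$ converges to a function $R_\infty$ of $\xi_\infty$. There are two cases.
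\begin{itemize}
\item Let $b_\infty=\infty$. Eventually $b=\beta$. The overshoot at the threshold is at most $\rho$, so $\xi(R/b)=b(e^{-R/b}-1)+O(\rho)$. As $R$ is tight and $\xi_\infty$ is continuous, $R+\xi(0)\to0$ in probability. Thus $R_\infty=-\xi_\infty(0)$.
\item Let $b_\infty<\infty$. The process $W(s)=\xi_\infty(s)-b_\infty e^{-s}+\beta_\infty$ solves $\mathrm dW=(\beta_\infty-W)\dd s+\mathrm dB$ and tends to $-\infty$ as $s\to-\infty$. It reaches $0$ and takes positive values immediately afterwards. Its first-passage time is thus almost surely continuous under locally uniform perturbations on $[-m,\infty)$. By \eqref{eq:left}, passages before time $-m$ are uniformly unlikely as $m\to\infty$. Thus $R_\infty=b_\infty\inf\{s:W(s)\ge0\}$.
\end{itemize}
Suppose that $r$ is not an atom of $R_\infty$. The variables $\zeta^{\mathbf x}$ are bounded in $L^2$, so $I^\w(r)\to\E[\zeta_r\1\{R_\infty\le r\}]$. Let $(\xi_\infty,\zeta')$ be any subsequential limit in law of $(\xi,\zeta^\ba(t_*+r/b))$. Applying \eqref{eq:orth} to finite linear combinations $Z$ of values of $\xi$ shows that $\E[\zeta'\mid\xi_\infty]=0$. Hence $I^\ba(r)\to0$. Dominated convergence in \eqref{eq:cov} now gives both limits in \eqref{eq:goal}, with
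\[
I_\infty=\int_\R\E\big[\zeta_r\1\{R_\infty\le r\}\big]\dd r .
\]

\emph{Step 5: Positivity.} Fix $r$. Gaussian regression gives $\xi_\infty(s)=\pi(s)\zeta_r+\xi^\perp(s)$, with $\xi^\perp$ independent of $\zeta_r$. Since $\varphi>0$, we have $\pi(s)>0$ for all $s>-t_\infty$. In both cases of Step 4, the event $\{R_\infty\le r\}$ therefore equals $\{\zeta_r\ge\theta\}$ up to a null set, where $\theta\in[-\infty,\infty)$ is a function of $\xi^\perp$. Given $\xi^\perp$, the mean of $\zeta_r\1\{\zeta_r\ge\theta\}$ is positive if $\theta$ is finite, and zero otherwise. So the integrand in $I_\infty$ is non-negative. It is positive whenever $\P(R_\infty\le r)<1$, which holds for all sufficiently negative $r$. Hence $I_\infty>0$.
\end{proof}

If $b_\infty=\infty$, then $\zeta_r=\zeta_0$ for all $r$, and
\[
I_\infty=\int_\R\E[\zeta_0\1\{\xi_\infty(0)\ge-r\}]\dd r=\E[\zeta_0\,\xi_\infty(0)]=\int_0^{t_\infty}\varphi(s)e^{-s}\dd s .
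\]
Undoing the normalisation $\sigma=1$ gives Remark~\ref{rem:constant}.

\subsection{Proofs for Subsections~\ref{sec:flow} and~\ref{sec:pca}}

Assume \eqref{eq:scaling}. Uniformly over $\w\in\simplex$, the jumps are at most one, $\sigma^2=n\,\w^\top\G\w$ is of order $n$, and $n\min_j\lambda_j\le\mu\le n\max_j\lambda_j$. So \eqref{eq:weak} holds with $\rho=O(n^{-1/2})$ and a larger fixed value of $M$. Theorem~\ref{thm:linear} gives
\begin{equation}\label{eq:fn}
\f(\w)=c_n(\w)\big(\G\w+\bz_n(\w)\big),\qquad c_n(\w)>0,\qquad\sup_{\w\in\simplex}\|\bz_n(\w)\|_1\to0 .
\end{equation}
By Proposition~\ref{prop:hebb} and Lemma~\ref{lem:basic}, $\kappa\le\ones^\top\f\le dQ$. Hence, for each fixed large $n$, the function $c_n$ is bounded above and away from zero. Define
\[
s_k=\alpha\sum_{\ell<k}c_n(\w(\ell)).
\]
Let $\bP(\w)=\operatorname{diag}(\w)-\w\w^\top$ for the rule \eqref{eq:rule}, and $\bP(\w)=\mathbb I-\w\ones^\top$ for the rule \eqref{eq:additive}. Let $\bv$ solve $\dot\bv=\mathbf F(\bv):=\bP(\bv)\G\bv$ with $\bv(0)=\w(0)$. In the first case this is \eqref{eq:flow}. In the second case
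\begin{equation}\label{eq:power}
\bv(s)=\frac{e^{s\G}\w(0)}{\ones^\top e^{s\G}\w(0)} .
\end{equation}

\begin{lemma}\label{lem:track}
Let $\bar s,\delta>0$ and let $\mathcal K\subseteq\simplex$ be compact. For the additive rule, assume that all points of $\mathcal K$ have positive entries. For every sufficiently large $n$, with overwhelming probability and uniformly over $\w(0)\in\mathcal K$, we have $\|\w(k)-\bv(s_k)\|_1\le\delta$ for all $k$ with $s_k\le\bar s$.
\end{lemma}

\begin{proof}
For the additive rule, the solutions \eqref{eq:power} starting in $\mathcal K$ have entries at least some $2b>0$ on $[0,\bar s]$. In this case we assume $\delta\le b$ and stop the chain when an entry falls below $b$. The estimate below holds up to and including that step, so the chain is not stopped while $s_k\le\bar s$.

Let $\w'$ be the result of one step from $\w$. For both rules,
\[
\|\w'-\w\|_1\le C\alpha N,\qquad\|\w'-\w-\alpha\bP(\w)\U\|_1\le C\alpha^2N^2 .
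\]
This follows from Taylor's theorem if $\alpha N$ is below a small constant, and from $\|\w'-\w\|_1\le2$ otherwise. So the conditional mean of an increment is $\alpha\bP(\w)\f(\w)+O(\alpha^2)$.

The condition $s_k\le\bar s$ forces $k\le C/\alpha$. Fix $\eta>0$. Apply Lemma~\ref{lem:conc} to the coordinates of $\pm(\w(k+1)-\w(k))/(C\alpha)$, with a small slope and with $x$ a small multiple of $1/\alpha$. With overwhelming probability, the accumulated centred increments then have norm at most $\eta$ for all these $k$. By \eqref{eq:fn}, on this event,
\[
\Big\|\w(k)-\w(0)-\sum_{\ell<k}(s_{\ell+1}-s_\ell)\mathbf F(\w(\ell))\Big\|_1\le\eta+2\bar s\sup_{\simplex}\|\bz_n\|_1+O(\alpha).
\]
The sequence $\bv(s_k)$ satisfies the same inequality with right-hand side $O(\alpha)$. The Lipschitz constant $L_F$ of $\mathbf F$ on $\simplex$ does not depend on $n$. The discrete Gr\"onwall inequality gives
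\[
\|\w(k)-\bv(s_k)\|_1\le e^{L_F\bar s}\Big(\eta+2\bar s\sup_{\simplex}\|\bz_n\|_1+O(\alpha)\Big).
\]
Choose $\eta$ small, then $n$ large, and then $\alpha_0$ small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Along \eqref{eq:flow},
\[
\frac{\mathrm d}{\mathrm ds}\bv^\top\G\bv=2\sum_jv_j\big((\G\bv)_j-\bv^\top\G\bv\big)^2 ,
\]
which vanishes only at equilibria. At an equilibrium, $\G\bv$ is constant on the support of $\bv$. Since $\G$ is positive definite, each support carries at most one equilibrium. By LaSalle's principle, every orbit converges to one of these finitely many points.

At an equilibrium $\bv$ that is not a vertex, the linearisation along its face is $\mathbf x\mapsto\bP(\bv)\G\mathbf x$. In the inner product $\sum_{j:v_j>0}x_jy_j/v_j$ on the tangent space of the face, this map has the bilinear form $\mathbf y^\top\G\mathbf x$. So it has a positive eigenvalue. By the centre-stable manifold theorem \cite[Theorem III.7]{Shub}, the points whose orbits stay close to $\bv$ lie in a $C^1$ manifold of positive codimension. The points converging to $\bv$ lie in countably many diffeomorphic images of this manifold, and hence form a null set. This proves the first claim.

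Now let $\bv(s)\to\e_i$. Choose $r\in(0,1]$, independently of $n$, such that $V_i(r)$ has diameter at most $\delta$, and such that $(\G\w)_i-(\G\w)_j\ge\nu_{\{i\}}/2$ on $V_i(r)$ for all $j\ne i$. By \eqref{eq:fn}, for large $n$ we have $f_i-f_j\ge\frac14\nu_{\{i\}}\inf c_n$ on $V_i(r)$. So Lemma~\ref{lem:local} applies with this $r$.

Choose $\bar s\ge1$ such that $\bv(s)\in V_i(r/(2e))$ for $s\ge\bar s-1$. Let $k_0\le C/\alpha$ be the first $k$ with $s_k\ge\bar s-1$. Apply Lemma~\ref{lem:track} with a sufficiently small accuracy. With overwhelming probability, the chain is within $\delta$ of the flow up to $k_0$, and $\w(k_0)\in V_i(r/e)$. By Lemma~\ref{lem:local}, applied from $k_0$ on, with overwhelming probability the chain stays in $V_i(r)$ and converges to $\e_i$ at an exponential rate $c\alpha$. The flow also stays in $V_i(r)$. This gives both bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pca}]
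By the Perron--Frobenius theorem, $\bu$ has positive entries and the largest eigenvalue of $\G$ is simple. So \eqref{eq:power} converges to $\bu$ uniformly over all starting points in $\simplex$, and $\bu$ is stable. Choose $\delta'\le\delta/2$ so small that the closed ball $\mathcal B\subseteq\simplex$ of radius $2\delta'$ around $\bu$ has only points with positive entries, and that orbits starting in $\mathcal B$ stay within $\delta/2$ of $\bu$. Choose $s'\ge1$ such that every orbit is within $\delta'$ of $\bu$ from time $s'$ on.

Divide the iterations into rounds, each ending as soon as $s_k$ has advanced by $s'$. Apply Lemma~\ref{lem:track} to each round, with $\mathcal K=\mathcal B\cup\{\w(0)\}$, $\bar s=s'+1$ and accuracy $\delta'$. A round that starts in $\mathcal K$ fails with conditional probability at most $Ce^{-c/\alpha}$. A successful round ends in $\mathcal B$. If it also starts in $\mathcal B$, it stays within $\delta$ of $\bu$. The first round takes at most $C/\alpha$ steps, and every round takes at least one. A union bound over the first $\lceil e^{c/(2\alpha)}\rceil$ rounds completes the proof.
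\end{proof}

\subsection{Proof for Subsection~\ref{sec:trap}}

\begin{proof}[Proof of Proposition~\ref{prop:trap}]
Let $w_1\in\{0.28,0.29\}$ and $w_2=1-w_1$. Here $\Lambda=10n$. Write the event times as $\tau_i/\Lambda$, where $(\tau_i)$ is a Poisson process of unit rate. The types $A_i\in\{1,2\}$ are independent of these times and i.i.d., with probabilities $p=0.7$ and $q=0.3$.

Let $N_\infty$ be the first $m$ with $w_{A_1}+\dots+w_{A_m}\ge S$. No such sum equals $9/7$. As $n$ grows, the leak between events vanishes, so $N$ decreases to $N_\infty$. Moreover $|\Lambda U_j|\le N\tau_N$, which is bounded by its integrable value at $n=1$. By dominated convergence and $\E[\tau_i]=i$,
\[
\Lambda f_j(\w)\to\E\sum_{i\le N_\infty}\1\{A_i=j\}(2\tau_i-\tau_{N_\infty})=\E\sum_{i\le N_\infty}\1\{A_i=j\}(2i-N_\infty).
\]
Reversing the order of the first $N_\infty-1$ types preserves $N_\infty$ and the probability of the sequence, and it changes the sign of $2i-N_\infty$. So only the term $i=N_\infty$ contributes. With $F=\E[N_\infty\1\{A_{N_\infty}=1\}]$, we obtain
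\[
\Lambda(f_1-f_2)\to2F-\E[N_\infty].
\]

For $w_1=0.28$, the spike counts below the threshold are $(m,0)$ with $m\le4$ and $(m,1)$ with $m\le2$. Therefore
\[
F=5p^5+12p^3q=2.07515,\qquad\E[N_\infty]=\sum_{m=0}^4p^m+q+2pq+3p^2q=3.9341 ,
\]
and the limit is $0.2162$. For $w_1=0.29$, the count $(2,1)$ is above the threshold, and the list is otherwise the same. Therefore
\[
F=5p^5+6p^2q=1.72235,\qquad\E[N_\infty]=\sum_{m=0}^4p^m+q+2pq=3.4931 ,
\]
and the limit is $-0.0484$.

Fix $n$ so large that $f_1-f_2$ has these signs. By Lemma~\ref{lem:basic}(c), there are $\gamma\in(0,1]$ and $\eta\in(0,0.001)$ such that $f_1-f_2\ge\gamma$ for $w_1\in[0.28,0.28+\eta]$, and $f_1-f_2\le-\gamma$ for $w_1\in[0.29-\eta,0.29]$. The initial weight $2/7$ lies between these two strips.

While $w_1\in[0.28,0.29]$, both weights exceed $1/4$, so $|U_j|\le Q$. The increments of $\log(w_1/w_2)$ are then $\alpha(U_1-U_2)+O(\alpha^2)$, and in particular $O(\alpha)$. To leave $[0.28,0.29]$, the chain must enter one of the strips at some time $m$ and then traverse it without returning to the middle. During the traversal, $\log(w_1/w_2)$ moves by at least a fixed positive amount against the drift. Apply Lemma~\ref{lem:conc} from time $m$ on, to $\pm(U_1-U_2)$ and with slope $\gamma/2$. For small $\alpha$, it bounds the probability of such a traversal by $2e^{-c/\alpha}$, for each $m$. A union bound over $m\le e^{c/(2\alpha)}$ completes the proof.
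\end{proof}

\end{document}
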